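# Sharp Lower Bounds on the Spread of Investment Concentration for Arbitrary Laws of I.I.D. Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the gap between the maximal and minimal investment concentration under budget and risk constraints can be narrowed by changing the joint distribution of returns. Take $N$ assets and at most $\alpha N$ independent and identically distributed (i.i.d.) scenarios, with $\alpha>1$. With no assumption on the law of a scenario, we prove that the condition number of the Wishart matrix falls a fixed amount below $r_\alpha=(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$ only with exponentially small probability. The same bound follows for $(q_{\max}-1)/(q_{\min}-1)$ at all risk levels above that of the equally weighted portfolio. The constant is attained, and attaining it forces the Marchenko–Pastur law. The proof gives a covariance-dependent inequality for any bounded interval containing the spectrum, sharp at either end when the covariance spectrum takes finitely many positive values. For sign-symmetric returns with unit variances and a uniformly integrable cross-sectional mean square, we also prove that the range of concentrations asymptotically contains the interval found by Shinzato for independent returns.

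PACS number(s): 89.65.Gh, 02.50.-r, 02.10.Yn

## I. INTRODUCTION

Since the work of Markowitz [1], portfolio selection has been posed as a problem about a quadratic risk. When the number of scenarios $p$ is comparable to the number of assets $N$, sampling noise changes the solution at leading order. Shinzato [2] used the replica method to compute the minimal risk at a given budget and investment concentration. He then studied the dual problem [3] for independent returns of unit variance and $p/N=\alpha>1$. He found that portfolios whose risk is $\kappa$ times the minimum have concentrations between

$$q_\pm(\kappa)=\frac{(\sqrt{\alpha\kappa}\pm\sqrt{\kappa-1})^2}{\alpha-1}.\tag{1}$$

Tada et al. [4] recovered these formulas from the Marchenko–Pastur law. Reference [3] also observed that the interval shrinks to a point when the risk is replaced by its expectation, and attributed the difference to the anisotropy of the sampled feasible set. As $\kappa\to\infty$, the ratio $q_+/q_-$ tends to

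$$r_\alpha=\left(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\right)^2.\tag{2}$$

One may hope to reduce this anisotropy through correlations, unequal variances, heavy tails or nonlinear dependence between assets. Several studies bear on this possibility. Bai and Yin [5] obtained the limit $r_\alpha$ for the condition number with i.i.d. entries of finite fourth moment. Chafaï and Tikhomirov [6] extended the convergence of the extreme eigenvalues to isotropic vectors satisfying tail conditions. Yaskov [7] gave necessary and sufficient conditions for the Marchenko–Pastur law, and Xie [8] gave projection characterizations and rigidity results for its radial versions.

Closest to our question, Mourtada [9] proved a sharp distribution-free lower bound on the expected trace of the inverse whitened sample covariance matrix. His proof combines the Sherman–Morrison formula with Jensen's inequality. The constant $r_\alpha$ also occurs in the sparsification theorem of Batson et al. [10]. Srivastava and Trevisan [11] showed that it is optimal in an online game, and proved an Alon–Boppana bound for weighted graphs of large girth. In their game, an adversary chooses vectors to make the matrix badly conditioned. Here the law may be chosen to make it well conditioned.

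We know of no earlier sharp bound on the condition number that holds for every law. We prove that, for i.i.d. scenarios, the answer is $r_\alpha$. The main difficulty is that the covariance is arbitrary and may not exist. We first show that a bounded spectrum by itself implies a matrix self-consistent equation. Such equations are familiar from operator-valued free probability and from universality results under smallness assumptions [12,13]. We then extract the sharp constant by a trace inequality.

Section II sets up the model, and Section III states the results and derives the bounds. Section IV gives markets that attain them, and Section V concludes. The appendices contain the resolvent estimates and the case of equality.

## II. MODEL SETTING

Let $x_{i\mu}$ be the modified return rate of asset $i$ in scenario $\mu$, and put $x_\mu=N^{-1/2}(x_{1\mu},\dots,x_{N\mu})^{\rm T}$. Throughout, $x_1,\dots,x_p$ are independent copies of a vector $x$ whose law may depend on the dimension. Nothing else is assumed unless stated. Short selling is allowed. With $e=(1,\dots,1)^{\rm T}$, define

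$$J=\sum_{\mu=1}^p x_\mu x_\mu^{\rm T},\qquad W_\rho=\{w\in\mathbf R^N: e^{\rm T}w=N,\ w^{\rm T}Jw=N\rho\}.$$

The feasible set of Ref. [3] is $W_\rho$ with $\rho=\kappa(\alpha-1)$. Let $q_{\max}(\rho)$ and $q_{\min}(\rho)$ be the supremum and infimum of the concentration $q_w=|w|^2/N$ on $W_\rho$.

Put $\hat e=e/\sqrt N$, and let $\rho_0=\hat e^{\rm T}J\hat e$ be the risk level of the equally weighted portfolio. Let $J'$ be the compression of $J$ to $e^\perp$. It is the Wishart matrix of the projected scenarios, which are again i.i.d. If $J'$ is singular, every nonempty $W_\rho$ is unbounded.

**Lemma 1.** *Suppose that $J'$ is positive definite. Every $W_\rho$ with more than one point is an ellipsoid whose longest and shortest axes have squared ratio $\lambda_{\max}(J')/\lambda_{\min}(J')$. For $\rho>\rho_0$,*

$$q_{\max}(\rho)-1\ge\frac{\rho-\rho_0}{\lambda_{\min}(J')},\qquad q_{\min}(\rho)-1\le\frac{\rho-\rho_0}{\lambda_{\max}(J')}.\tag{3}$$

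*Both are equalities if $e$ is an eigenvector of $J$.*

*Proof.* Write $w=\sqrt N(\hat e+t)$ with $t\perp e$. Then $q_w=1+|t|^2$, and the risk constraint is $t^{\rm T}J't+2\hat e^{\rm T}Jt=\rho-\rho_0$. This gives the first and last assertions. For $\rho>\rho_0$, every ray from $t=0$ meets the ellipsoid. Take a ray along a bottom eigenvector of $J'$ with $\hat e^{\rm T}Jt\le0$, and one along a top eigenvector with $\hat e^{\rm T}Jt\ge0$. These give Eq. (3). ∎

We state the matrix results in a general dimension $n$, so that they apply to both $J$ and $J'$. We write $\mathrm{tr}=n^{-1}\mathrm{Tr}$ and $\|A\|_1=\mathrm{tr}|A|$, while $\|A\|$ is the operator norm. Scalars also stand for multiples of the identity, and constants $C$ do not depend on $n$. We use standard matrix and concentration inequalities from Refs. [14,15].

## III. RESOLVENT ANALYSIS

### A. Results

**Theorem 1.** *Let $\alpha>1$ and $r<r_\alpha$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $r$, such that for $n\ge n_0$, $p\le\alpha n$ and every law of $x$ on $\mathbf R^n$,*

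$$P\big(0<\lambda_{\max}(J)\le r\lambda_{\min}(J)\big)\le e^{-cn}.$$

Apply this to $J'$, using Lemma 1 and the continuity of $r_\alpha$ in $\alpha$. For large $N$ and $p\le\alpha N$, with probability at least $1-e^{-c'N}$, either $J'$ is singular or

$$\frac{q_{\max}(\rho)-1}{q_{\min}(\rho)-1}>r\qquad\text{for all }\rho>\rho_0.\tag{4}$$

In the latter case, every feasible ellipsoid also has axis ratio greater than $\sqrt r$.

**Theorem 2.** *Let $p/n\to\alpha>1$, and suppose that for some $\epsilon_n\to0$,*

$$P\big(0<\lambda_{\max}(J)\le(r_\alpha+\epsilon_n)\lambda_{\min}(J)\big)\ge e^{-o(n)}.$$

*Then there are deterministic $c_n>0$ such that, in probability, $|x|^2/c_n\to1$ and the eigenvalue distribution of $J/c_n$ converges to the Marchenko–Pastur law on $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$.*

Both theorems rest on a bound that retains the covariance.

**Theorem 3.** *Let $p/n\to\alpha\in(0,\infty)$, let $0\le a\le b<\infty$ with $b>0$, and put $L=b+1$. Suppose that for some $\epsilon_n\to0$,*

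$$P\big(a-\epsilon_n\preceq J\preceq b+\epsilon_n\big)\ge e^{-o(n)}.\tag{5}$$

*Suppose also that the eigenvalue distribution of $M=pE[xx^{\rm T}\mathbf 1\{|x|^2\le L\}]$ converges weakly to $H$. Then $H$ is supported in $[a,b]$, and*

$$\int\frac{s}{(\sqrt s-\sqrt\zeta)^2}\,H(ds)\le\alpha\qquad\text{for all }\zeta\in(0,a]\cup[b,\infty).\tag{6}$$

The last result concerns the formulas (1) themselves. Call a market *sign-symmetric* if the law of $x$ is unchanged when the sign of any one coordinate is reversed. The magnitudes of the returns may then be arbitrarily dependent.

**Theorem 4.** *Let $p/N\to\alpha>1$. Suppose that the market is sign-symmetric, that $E x_{i\mu}^2=1$, and that the variables $|x|^2=N^{-1}\sum_i x_{i1}^2$ are uniformly integrable over $N$. Fix $\kappa>1$ and $\tau\in(q_-(\kappa),q_+(\kappa))$. With probability tending to one, $W_{\kappa(\alpha-1)}$ contains a portfolio of concentration exactly $\tau$.*

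### B. The covariance-dependent bound

Let $\tilde J$ be obtained from $J$ by moving each eigenvalue to the nearest point of $[a,b]$, and put $\tilde M=E\tilde J$. Fix $\zeta\in(0,a)\cup(b,\infty)$. Set $\sigma=1$ if $\zeta>b$ and $\sigma=-1$ if $\zeta<a$. Define

$$\Gamma=E\big[(\sigma(\zeta-\tilde J))^{-1}\big],\qquad K=\Gamma^{-1},\qquad u=x^{\rm T}\Gamma x.$$

Both $\Gamma$ and $K$ are positive definite and bounded in norm. The following proposition is proved in Appendix A.

**Proposition 1.** *Assume Eq. (5). Replace $x$ by $x\mathbf 1\{|x|^2\le L\}$, project it onto a suitable deterministic subspace of codimension $o(n)$, and pass to a subsequence. Then*

$$|x|^2\le L,\qquad\|M\|\le b+o(1),\qquad\|M-\tilde M\|_1\to0,$$

*and the projection changes $|x|^2$ by $o(1)$ in $L^1$. For each fixed $\zeta$ as above, there is a random variable $h\in[C^{-1},C]$, defined jointly with $x$, such that*

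$$E|h^{-1}-1+\sigma u|\to0,\qquad\big\|\zeta-\sigma K-pE[h\,xx^{\rm T}]\big\|_1\to0.\tag{7}$$

*Proof of Theorem 3.* By interlacing, the projection does not change $H$. Thus $H$ is also the limiting eigenvalue distribution of $\tilde M$, and is supported in $[a,b]$.

Fix $\epsilon>0$ with $\zeta'=\zeta+\sigma\epsilon>0$, and put

$$D=\sigma(\zeta'-\tilde M),\qquad R=D-K.$$

Operator convexity of the inverse gives $K\preceq\sigma(\zeta-\tilde M)$, so $R\succeq\epsilon$. By Eq. (7), $\sigma(h-1)=hu+o(1)$ in $L^1$, and hence

$$\big\|R-\epsilon-pE[hu\,xx^{\rm T}]\big\|_1\to0.\tag{8}$$

For any matrix $B$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$hu\,x^{\rm T}B^{\rm T}KBx\ \ge\ h\,(x^{\rm T}Bx)^2\ \ge\ 2x^{\rm T}Bx-h^{-1}.$$

Let $B$ be deterministic and bounded in norm. Taking expectations and using Eqs. (7) and (8), we obtain

$$\mathrm{tr}(RB^{\rm T}KB)\ge2\,\mathrm{tr}(B\tilde M)-\alpha+\sigma\,\mathrm{tr}(K^{-1}\tilde M)-o(1).$$

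The choice $B=K^{-1}\tilde MR^{-1}$ yields

$$\alpha+o(1)\ge\mathrm{tr}(K^{-1}\tilde MR^{-1}\tilde M)+\sigma\,\mathrm{tr}(K^{-1}\tilde M).\tag{9}$$

The matrices $K$ and $R$ need not commute with $\tilde M$, but their sum $D$ does. We claim that

$$\mathrm{tr}(K^{-1}\tilde MR^{-1}\tilde M)\ge\mathrm{tr}\big(\tilde M^2D^{-1}(K^{-1}+R^{-1})\big).\tag{10}$$

Put $T=\tilde MD^{-1}$, which is symmetric. Work in an eigenbasis of $D^{-1/2}KD^{-1/2}$, whose eigenvalues $k_i$ lie in $(0,1)$. The two sides of Eq. (10) are

$$\frac1n\sum_{i,j}\frac{T_{ij}^2}{k_i(1-k_j)}\qquad\text{and}\qquad\frac1n\sum_{i,j}\frac{T_{ij}^2}{k_i(1-k_i)}.$$

Their difference is

$$-\frac1{2n}\sum_{i,j}T_{ij}^2\left(\frac1{k_i}-\frac1{k_j}\right)\left(\frac1{1-k_i}-\frac1{1-k_j}\right).$$

This is nonnegative, because $1/k$ decreases and $1/(1-k)$ increases. The claim follows.

Insert Eq. (10) into Eq. (9), and use $\tilde M^2D^{-1}+\sigma\tilde M=\zeta'\tilde MD^{-1}$. Now work in an eigenbasis of $\tilde M$, with eigenvalues $s_i$. We have $(K^{-1})_{ii}\ge1/K_{ii}$, $(R^{-1})_{ii}\ge1/R_{ii}$ and $K_{ii}+R_{ii}=|\zeta'-s_i|$. Therefore

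$$\alpha+o(1)\ge\frac1n\sum_i\frac{s_i}{|\zeta'-s_i|}\left(\frac{s_i}{R_{ii}}+\frac{\zeta'}{K_{ii}}\right)\ge\frac1n\sum_i\frac{s_i(\sqrt{s_i}+\sqrt{\zeta'})^2}{(\zeta'-s_i)^2}.$$

Letting $n\to\infty$ proves Eq. (6) at $\zeta'$, which can be any point of $(0,a)\cup(b,\infty)$. Fatou's lemma gives the endpoints. ∎

### C. Removing the covariance

The event in Theorem 1 does not specify a scale, so we first find a deterministic one.

**Lemma 2.** *Suppose that $1\le p/n\le A$, that $r_n\to r\in[1,\infty)$, and that $P(0<\lambda_{\max}(J)\le r_n\lambda_{\min}(J))\ge e^{-o(n)}$. For any $b>0$, multiplying $x$ by a suitable deterministic factor makes Eq. (5) hold with $a=b/r$.*

*Proof.* Fix $r'>\sup r_n$, put $\delta=1/(4Ar')$, and choose $Q$ with

$$P(|x|^2>Q)\le\delta\le P(|x|^2\ge Q).$$

Outside an event of exponentially small probability, some scenario has $|x_\mu|^2\ge Q$, and at most $2\delta p$ scenarios have $|x_\mu|^2>Q$. Always $|x_\mu|^2\le\lambda_{\max}$. On what remains of the event in the lemma, we therefore have $\lambda_{\max}\ge Q$ and

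$$n\lambda_{\max}/r'\le\mathrm{Tr}\,J\le pQ+2\delta p\lambda_{\max}.$$

Thus $0<Q\le\lambda_{\max}\le2Ar'Q$. Divide this range into $n$ intervals with endpoint ratio $(2Ar')^{1/n}\to1$. One of them retains probability $e^{-o(n)}$. Rescale its right endpoint to $b$. ∎

*Proof of Theorem 1.* If the theorem fails, its event has probability at least $e^{-o(n)}$ along a sequence of dimensions and laws. Necessarily $p\ge n$ and $r\ge1$. Pass to a subsequence with $p/n\to\alpha'\in[1,\alpha]$, and apply Lemma 2. Since $\mathrm{tr}\,M$ is bounded, the limit $H$ exists along a further subsequence.

Put $\bar t=\int s^{-1/2}H(ds)$. The integrand in Eq. (6) is $(1-\sqrt\zeta\,t)^{-2}$ with $t=s^{-1/2}$. This function is strictly convex on each side of its pole. Jensen's inequality at $\zeta=b$ and $\zeta=a$ gives

$$\sqrt b\,\bar t\ge1+\frac1{\sqrt{\alpha'}},\qquad\sqrt a\,\bar t\le1-\frac1{\sqrt{\alpha'}}.\tag{11}$$

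Hence $\alpha'>1$ and $r=b/a\ge r_{\alpha'}\ge r_\alpha$, a contradiction. ∎

Theorem 2 is proved in Appendix B.

### D. Finite risk coefficients

We use the following scalar inequality, proved in Appendix A. It extends Mourtada's Jensen argument [9] to real points on either side of the limiting spectrum. The spectrum need not be bounded.

**Lemma 3.** *Suppose that $p/n\to\alpha\in(0,\infty)$, $\|EJ\|\le C$, $\|EJ-\alpha\|_1\to0$, and $|x|^2$ is uniformly integrable. Let the expected eigenvalue distribution of $J$ converge to $\nu$. Let $\zeta$ lie strictly above $(\sigma=1)$ or strictly below $(\sigma=-1)$ the support of $\nu$. Then $m=\int(\zeta-\lambda)^{-1}\nu(d\lambda)$ satisfies*

$$m<1,\qquad\sigma\left(\zeta-\frac1m-\frac\alpha{1-m}\right)\ge0.\tag{12}$$

*Proof of Theorem 4.* Put $\rho=\kappa(\alpha-1)$ and $\rho_\pm=(\sqrt{\alpha\tau}\pm\sqrt{\tau-1})^2$. The condition $q_-<\tau<q_+$ implies $\tau>1$. It is equivalent to $\rho_-<\rho<\rho_+$, since both conditions say that

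$$(\rho+1-(\alpha+1)\tau)^2<4\alpha\tau(\tau-1).$$

Let $F_+$ and $F_-$ be the maximum and minimum of $v^{\rm T}Jv$ on the sphere $\{\hat e^{\rm T}v=1,\ |v|^2=\tau\}$. This sphere is connected for $N\ge3$. It therefore suffices to prove that $\sigma F_\sigma\ge\sigma\rho_\sigma-o(1)$ in probability for $\sigma=\pm1$.

Sign symmetry gives $EJ=p/N$. Any subsequence thus has a further subsequence along which the expected eigenvalue distribution converges to some $\nu$. The eigenvalue distribution itself converges to $\nu$ in probability, by interlacing and the bounded differences inequality.

So does the spectral measure of $J$ at $\hat e$. Indeed, for bounded $f$, the variable $\hat e^{\rm T}f(J)\hat e$ has the law of $\xi^{\rm T}f(J)\xi/N$, where $\xi$ is an independent vector of random signs. Given $J$, the latter has mean $\mathrm{tr}f(J)$ and variance at most $2\|f\|_\infty^2/N$. Pass to a subsequence along which both measures converge almost surely, and fix such a realization.

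The global optimality condition for a quadratic on a sphere [16] says that a global optimizer also optimizes the Lagrangian over the whole space, for a suitable multiplier $z_N$. Here it gives $\sigma(z_N-J')\succeq0$ and

$$\sigma F_\sigma\ge\sigma\big(v^{\rm T}Jv+z_N(\tau-|v|^2)\big)\qquad\text{whenever }\hat e^{\rm T}v=1.\tag{13}$$

Take a subsequence realizing $\liminf\sigma F_\sigma$, which we may assume is not $+\infty$. We check that $z_N$ is bounded.

- For $\sigma=1$, we have $z_N\ge0$, and $v=\hat e$ gives $z_N\le F_+/(\tau-1)$.
- For $\sigma=-1$, we have $z_N\le\lambda_{\min}(J')\le C$. Take $v\propto(J+k)^{-1}\hat e$ with a large constant $k$. Eventually $|v|^2\le(1+\tau)/2$ and $v^{\rm T}Jv\le C$, so Eq. (13) and $F_-\ge0$ give $z_N\ge-C$.

We may thus assume $z_N\to z$. By interlacing, $\sigma(z-\lambda)\ge0$ on the support of $\nu$.

Put $\zeta=z+\sigma\epsilon$ with $\epsilon>0$. Let $g$ be continuous and equal to $1/(\zeta-\lambda)$ for $|\lambda-\zeta|\ge\epsilon/2$. The vector $v=g(J)\hat e/(\hat e^{\rm T}g(J)\hat e)$ satisfies $v^{\rm T}(J-\zeta)v\to-1/m$. Equations (13) and (12) give

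$$\liminf\sigma F_\sigma\ge\sigma\left(\zeta\tau-\frac1m\right)-\epsilon\tau\ge\sigma\left(\frac{\tau-1}m+\frac{\alpha\tau}{1-m}\right)-\epsilon\tau.$$

By Cauchy–Schwarz, the last bracket is at least $\rho_+$ when $0<m<1$, and at most $\rho_-$ when $m<0$. Letting $\epsilon\to0$ completes the proof. ∎

Three remarks are in order.

First, the exponential order in Theorem 1 cannot be improved in general. If $x$ is uniform on the coordinate vectors and $p=kn$ for a fixed integer $k$, then $J=k$ with probability $e^{-O(n)}$. Listing each coordinate vector $k$ times in random order also shows that independence of the scenarios cannot be dropped.

Second, as $\rho\to\infty$, the ratios $q_{\max}/\rho$ and $q_{\min}/\rho$ tend to $1/\lambda_{\min}(J')$ and $1/\lambda_{\max}(J')$. Theorem 3 therefore bounds each growth rate in terms of the covariance. Its bound on the lower edge presupposes some finite upper edge $b$, although the value of $b$ does not appear in the integral.

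Third, the inclusion in Theorem 4 can be far from an equality. If $x$ is a random signed coordinate vector, the hypotheses hold, but $J'$ is singular with probability tending to one. Then $q_{\max}=\infty$.

## IV. EXTREMAL MARKETS

We now test the bounds on exactly solvable markets. We use the Bai–Yin theorem [5]. Let $Y$ be an $n\times k$ matrix whose i.i.d. entries have a fixed standardized law with finite fourth moment, and let $k/n\to\beta\in(0,\infty)$. Then $\lambda_{\max}(YY^{\rm T}/k)\to(1+\beta^{-1/2})^2$, and for $\beta>1$ also $\lambda_{\min}(YY^{\rm T}/k)\to(1-\beta^{-1/2})^2$.

Independent Gaussian returns thus attain the constant of Theorem 1. They satisfy the hypotheses of Theorem 4, and their limiting range is Eq. (1) [3,4]. For $\alpha=3$, the value simulated in Ref. [3], no law of i.i.d. scenarios beats $r_3=7+4\sqrt3\approx13.93$.

To attain Eq. (4) at every level $\rho>\rho_0$, we separate the market mode. Put $\pi=N^{-1/2}$. With probability $\pi$, let $x=\pm(N\pi)^{-1/2}\hat e$ with a random sign. Otherwise, let $x=(N(1-\pi))^{-1/2}\xi$, where $\xi$ is standard Gaussian on $e^\perp$.

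The returns are uncorrelated with unit variance, $e$ is an eigenvector of $J$, and $\rho_0\to\alpha$. By Lemma 1, the ratio in Eq. (4) is independent of $\rho>\rho_0$ and tends to $r_\alpha$. For fixed $\rho>\alpha$,

$$q_{\max}\to1+\frac{\rho-\alpha}{(\sqrt\alpha-1)^2},\qquad q_{\min}\to1+\frac{\rho-\alpha}{(\sqrt\alpha+1)^2}.$$

As $\rho\downarrow\alpha$, the first limit tends to $1$, whereas $q_+$ tends to $(\alpha+1)^2/(\alpha-1)^2$. Hence sign symmetry in Theorem 4 cannot be weakened to uncorrelatedness.

Finally, Eq. (6) is sharp at either end. Let $H=\sum_jH_j\delta_{s_j}$ have finitely many positive atoms. Suppose that $\zeta>0$ lies above all of them or below all of them, and satisfies Eq. (6). Choose

$$\alpha_j\ge\frac{s_j}{(\sqrt{s_j}-\sqrt\zeta)^2},\qquad\sum_jH_j\alpha_j=\alpha.$$

Divide the coordinates into sectors of sizes $n_j\sim H_jn$. In each scenario, select sector $j$ with probability $H_j\alpha_j/\alpha$. Give its coordinates independent symmetric values $\pm\sqrt{s_j/(\alpha_jn_j)}$, and set the other coordinates to zero.

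The eigenvalue distribution of $EJ$ tends to $H$. Sector $j$ receives $(\alpha_j+o(1))n_j$ scenarios, so its upper edge tends to $s_j(1+\alpha_j^{-1/2})^2$. This is at most $\zeta$ when $\zeta$ lies above the atoms. When $\zeta$ lies below them, $\alpha_j>1$, and the lower edge tends to $s_j(1-\alpha_j^{-1/2})^2\ge\zeta$. In both cases the spectrum stays bounded.

## V. CONCLUSION AND FUTURE WORK

We have shown that the anisotropy of the feasible set in Ref. [3] is asymptotically the least that i.i.d. scenarios allow. No choice of covariance, tails or dependence between assets reduces it, and any law that matches it has the Marchenko–Pastur spectrum after rescaling. For sign-symmetric markets with unit variances and uniformly integrable $|x|^2$, the formulas (1) are inner bounds at every $\kappa>1$.

Our proof of Theorem 1 uses compactness and gives no explicit value of $c$. Also, the sector markets optimize one edge at a time. For a prescribed nonscalar covariance, the smallest attainable condition number remains to be determined.

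## APPENDIX A: RESOLVENT ESTIMATES

### 1. Removing one scenario

Assume that $p/n\to\alpha\in(0,\infty)$, that $M=EJ$ has bounded norm, and that the expected eigenvalue distribution converges to $\nu$. Let $\zeta$, $\sigma$ and $m$ be as in Lemma 3. Fix a continuous $g$ that equals $1/(\zeta-\lambda)$ outside a small interval around $\zeta$, at positive distance from the support of $\nu$. Put $x=x_1$, $J_1=J-xx^{\rm T}$, and

$$G=g(J),\qquad G_1=g(J_1),\qquad h=1+x^{\rm T}Gx,\qquad y=x^{\rm T}G_1x.$$

By interlacing, $J_1$ has the same limiting distribution $\nu$. Since $xx^{\rm T}\preceq J$, we have $|h-1|\le\sup_{\lambda\ge0}\lambda|g(\lambda)|<\infty$. Exchangeability gives

$$Eh=1+\frac np\,E\,\mathrm{tr}(JG)\to1+\frac{\zeta m-1}\alpha.\tag{A1}$$

The function $\phi(\lambda)=1-(\zeta-\lambda)g(\lambda)$ has compact support and vanishes on the support of $\nu$. Evaluating $G(\zeta-J_1)G_1$ in two ways gives

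$$G-G_1-Gxx^{\rm T}G_1=G\phi(J_1)-\phi(J)G_1.$$

For deterministic $A$ with $\|A\|\le1$,

$$E|\phi(J)x|^2=\frac np\,E\,\mathrm{tr}(J\phi(J)^2)\to0,\qquad E|\phi(J_1)Ax|^2\le\frac np\|M\|\,E\,\mathrm{tr}\,\phi(J_1)^2\to0.$$

Since $E|x|^2$ is bounded, Cauchy–Schwarz yields

$$\sup_{\|A\|\le1}E\big|x^{\rm T}GAx-h\,x^{\rm T}G_1Ax\big|\to0.\tag{A2}$$

In particular, $h(1-y)\to1$ in $L^1$.

The negative part of $\sigma g$ vanishes on the support of $\nu$. The same two expectation formulas therefore show that the negative parts of $\sigma(h-1)$ and $\sigma y$ tend to zero in $L^1$. So $h\ge1/2$ with high probability if $\sigma=1$, and $1-y\ge1/2$ with high probability if $\sigma=-1$. Together with $h(1-y)\to1$, this gives

$$P(h>0,\ y<1)\to1.\tag{A3}$$

*Proof of Lemma 3.* Here $Ey=(n/p)E\,\mathrm{tr}(G_1M)\to m$. The variable $y$ is uniformly integrable, since $|y|\le C|x|^2$. Apply Cauchy–Schwarz to $\sqrt h$ and $\sqrt{1-y}$ on the event in Eq. (A3). We obtain $m<1$ and

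$$0\le\left(1+\frac{\zeta m-1}\alpha\right)(1-m)-1=\frac{m(1-m)}\alpha\left(\zeta-\frac1m-\frac\alpha{1-m}\right).$$

The sign of $m$ is $\sigma$, which proves Eq. (12). ∎

### 2. Proof of Proposition 1

*Truncation.* For large $n$, truncating at $|x|^2\le L$ does not change $J$ on the event in Eq. (5). We may thus assume $|x|^2\le L$ and $M=EJ$.

Let $d(\lambda)$ be the distance from $\lambda$ to $[a,b]$, and put $F=\mathrm{Tr}\,d(J)$. By Lidskii's inequality, replacing one scenario changes $F$ by at most $2L$. The bounded differences inequality gives

$$e^{-o(n)}\le P(F\le n\epsilon_n)\le\exp\left(-\frac{(EF-n\epsilon_n)_+^2}{2pL^2}\right).$$

Hence $EF=o(n)$.

*Projection.* Put $\delta_n=((1+EF)/n)^{1/2}\to0$. Choose a maximal orthonormal family of deterministic vectors $v_i$ with $E\,d(v_i^{\rm T}Jv_i)>\delta_n$. Since $d$ is convex and nonnegative,

$$\sum_id(v_i^{\rm T}Jv_i)\le\mathrm{Tr}\,d(J).$$

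The family therefore has at most $n\delta_n$ members. Every unit vector $v$ in its orthogonal complement $V$ satisfies $E\,d(v^{\rm T}Jv)\le\delta_n$. In particular, $v^{\rm T}Mv\le b+\delta_n$.

Fix $t>0$. We claim that $pP((v^{\rm T}x)^2>t)\to0$ uniformly over these $v$. Otherwise, along a subsequence, the number of scenarios with $(v^{\rm T}x_\mu)^2>t$ dominates a binomial variable of fixed positive mean. It then exceeds $(b+1)/t$ with probability bounded away from zero. On that event $d(v^{\rm T}Jv)\ge1$, a contradiction.

Since

$$pE(v^{\rm T}x)^4\le t\,v^{\rm T}Mv+L^2pP((v^{\rm T}x)^2>t)$$

and $t$ is arbitrary, we conclude that

$$\gamma_n:=\sup_{v\in V,\ |v|=1}pE(v^{\rm T}x)^4\to0.\tag{A4}$$

Project onto $V$. By convexity, this does not increase $\mathrm{Tr}\,d(J)$. It lowers $E|x|^2$ by at most $(bn\delta_n+EF)/p\to0$. From now on, $n$ denotes $\dim V$. We have $\|M-\tilde M\|_1\le E\,\mathrm{tr}\,d(J)\to0$. Along a subsequence, the expected eigenvalue distribution converges to some $\nu$ supported in $[a,b]$. Part 1 applies, with the interval around $\zeta$ chosen disjoint from $[a,b]$.

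*Concentration.* For nonreal $z$ and $\mu\ge2$, put $S=(z-J_1)^{-1}$ and $S_\mu=(z-J_1+x_\mu x_\mu^{\rm T})^{-1}$. The Sherman–Morrison formula gives

$$S-S_\mu=(1+x_\mu^{\rm T}Sx_\mu)\,S_\mu x_\mu x_\mu^{\rm T}S_\mu.$$

The scalar factor has modulus at most $1+L/|\mathrm{Im}\,z|$, and $S_\mu$ is independent of $x_\mu$. For deterministic unit vectors $v,v'$, the Efron–Stein inequality and Eq. (A4) give

$$\mathrm{Var}(v^{\rm T}Sv')\le\sum_{\mu\ge2}E|v^{\rm T}(S-S_\mu)v'|^2\le C_z\gamma_n\to0.$$

Linear combinations of the functions $(z-\lambda)^{-1}$ are dense in $C_0(\mathbf R)$, which contains $g$. Hence $\mathrm{Var}(v^{\rm T}G_1v')\to0$ uniformly in $v,v'$. The same approximation gives $\|G-G_1\|_1\to0$, since the corresponding resolvents differ by a bounded matrix of rank one.

The functions of $J$ defining $G$ and $(\zeta-\tilde J)^{-1}$ are bounded and continuous, and they agree on $[a,b]$. Thus both $EG$ and $EG_1$ are within $o(1)$ of $\sigma\Gamma$ in $\|\cdot\|_1$. For a deterministic symmetric matrix $\Delta$,

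$$E|\Delta x|^2\le(n/p)\|M\|\,\|\Delta\|\,\|\Delta\|_1.$$

Conditioning on $x$, which is independent of $G_1$, we obtain

$$\sup_{\|A\|\le1}E\big|x^{\rm T}G_1Ax-\sigma x^{\rm T}\Gamma Ax\big|\to0.\tag{A5}$$

*The equation.* Equations (A2) and (A5) give $h(1-\sigma u)\to1$ in $L^1$. Both factors are bounded, and Eq. (A3) holds. After changing $h$ on an event of vanishing probability, we may therefore assume $C^{-1}\le h\le C$. This proves the first part of Eq. (7) and preserves Eq. (A1).

Finally, $JG=\zeta G-1+\phi(J)$ and $E\,\mathrm{tr}(JGA)=(p/n)E[x^{\rm T}GAx]$. Hence, uniformly over bounded deterministic $A$,

$$\mathrm{tr}\big((\sigma\zeta\Gamma-1)A\big)=\frac pn\,E[h\,\sigma x^{\rm T}\Gamma Ax]+o(1).$$

Put $A=\sigma KA'$ and take the supremum over $\|A'\|\le1$. This gives the second part of Eq. (7). ∎

## APPENDIX B: THE CASE OF EQUALITY

We prove Theorem 2. Rescale by Lemma 2 so that $b=(\sqrt\alpha+1)^2$ and $a=(\sqrt\alpha-1)^2$. It suffices to prove the conclusions with $c_n=1$ along a further subsequence of any subsequence.

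Equation (5) implies $P(|x|^2>L)\to0$. The truncation and projection in Proposition 1 therefore affect neither conclusion. Both inequalities in Eq. (11) must be equalities, so strict convexity gives $H=\delta_\alpha$. Thus $\|M-\alpha\|_1\to0$ and $E|x|^2\to1$.

Take $\zeta>b$. Lemma 3 gives $0<m<1$ and

$$\zeta\ge\frac1m+\frac\alpha{1-m}.$$

The right side has minimum $b$, attained only at $m_0=1/(1+\sqrt\alpha)$. Hence $m\to m_0$ as $\zeta\downarrow b$.

In the next paragraph, limits mean first $n\to\infty$ and then $\zeta\downarrow b$. We use the inequality

$$(E|Z-1|)^2\le EZ\cdot E[Z+Z^{-1}-2],\qquad Z>0.\tag{B1}$$

Put $h_0=1/(1-m_0)$. Equations (A1) and (7) give $Eh\to h_0$ and $Eh^{-1}\to h_0^{-1}$. By Eq. (B1), $h\to h_0$ and $h^{-1}\to h_0^{-1}$ in $L^1$, so $u\to m_0$ in $L^1$. Equation (7) now gives

$$\mathrm{tr}\,K\to b-\alpha h_0=1/m_0,$$

while $\mathrm{tr}\,K^{-1}\to m_0$. Applying Eq. (B1) to the eigenvalues of $\Gamma/m_0$ gives $\|\Gamma-m_0\|_1\to0$. Hence $u-m_0|x|^2\to0$ in $L^1$. Since $|x|^2$ does not depend on $\zeta$, it follows that $E\big||x|^2-1\big|\to0$ as $n\to\infty$.

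Now fix a large $\zeta$, so that $u,m\le1/2$. Put

$$\delta=\limsup_n\|\Gamma-m\|_1,\qquad k=\zeta-\frac\alpha{1-m}.$$

With constants independent of $\zeta$, we have $E|u-m|\le C\delta+o(1)$. Equation (7) then gives $\|K-k\|_1\le C\delta+o(1)$. Inverting,

$$\|\Gamma-k^{-1}\|_1\le C\zeta^{-2}\delta+o(1).$$

Taking the trace gives the same bound for $|m-k^{-1}|$. Hence $\delta\le2C\zeta^{-2}\delta$, so $\delta=0$ and $m=1/k$ for all large $\zeta$.

Thus $\zeta=1/m+\alpha/(1-m)$, which identifies $\nu$ as the Marchenko–Pastur law. Interlacing and the bounded differences inequality turn convergence of the expected eigenvalue distribution into convergence in probability. ∎
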